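# Safer than Both: The Cost of a Common Refinement in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonze et al. compare Local Differential Privacy (LDP) protocols by refinement: one protocol is safer than another if it leaks no more to any adversary. When two protocols are incomparable, one can look for a third that refines both. For their unary encodings, this costs little accuracy. We show that for local hashing it can cost the entire advantage over Generalized Randomized Response (GRR).

Take local hashing with linear hash functions, $k$ secrets and $g\le k/2$ buckets, where $k$ and $g$ are powers of two. Compare it with the same protocol after the secrets are relabeled. For all but a $1/k$ fraction of relabelings and every $\varepsilon>0$, the best common refinement multiplies the mean squared error of unbiased estimation by $\Theta(k/g)$. A GRR mechanism attains this order. We also give a tight bound when leakage may grow by a factor $1+\delta\le2$. Finally, we prove a version for arbitrary $\varepsilon$-LDP protocols in terms of their report length. It shows that, at fixed privacy budgets, the known refinements between unary encodings cannot be extended to source protocols with $o(k)$-bit reports.

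## I. Introduction

LDP frequency estimation protocols are usually ranked by their error at a given budget $\varepsilon$. Gonze, Fernandes, Arcolezi, Palamidessi and Bielova [1] propose to rank them by the refinement order of Quantitative Information Flow (QIF), which accounts for all adversaries. They prove refinements between channels on two secrets and lift them to one-hot encodings. This shows, for instance, that Thresholding with Histogram Encoding (THE) refines Symmetric Unary Encoding (SUE).

The order is partial: the bitwise channels of SUE and Optimized Unary Encoding (OUE) are incomparable. However, refinement on two secrets is a lattice, so these two channels have a most informative common refinement [1]. Its lifting has at most four times the variance of SUE when $e^\varepsilon\le k$ (Section V-A). A designer who does not know which adversary to fear can thus cheaply match both protocols. This leads to our question: *how much accuracy does it cost, in general, to be as safe as two accurate protocols?*

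**We show that the cost can grow linearly with the number of secrets, even for two copies of one protocol.** The copies differ only in how the secrets are named. They have the same $\varepsilon$, Bayes capacity and estimation error, and the same trade-off function on every pair of secrets.

### A. Contribution

- For linear local hashing and almost any relabeling of it, we show that a common refinement costs a factor $\Theta(k/g)$ in unbiased estimation error. We also determine, up to constants, the $\chi^2$-information available when leakage may grow by a factor $1+\delta\le 2$ (Theorem 1).
- For any two $\varepsilon$-LDP protocols with $b$-bit reports and almost any relabeling of one of them, we bound the $\chi^2$-information of all common refinements by $O((e^\varepsilon-1)^2b/k)$ (Theorem 2). Examples match this within a factor $O(1+\varepsilon)$ (Proposition 2).
- The constants in these theorems are very large. We therefore also give an explicit relabeling with a weaker rate and small constants (Proposition 1).

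## II. Related Work

**Optimal frequency estimation.** The optimized hashing and unary encodings are due to Wang et al. [2]. Optimal error is well understood [3], [4], and block designs attain it with short reports [5]. These lower bounds constrain only $\varepsilon$, so they also hold for the protocols we start from and cannot detect the cost studied here.

**Refinement of private channels.** Refinement has been applied to differential privacy in [1], [6], and the most informative LDP channels are studied in [7]. Recent work [8] asks for one channel that is useful for many tasks, whereas we ask for one that is safe relative to several protocols. Refinement is not a lattice in general [9]. Kolchinsky [10] defines *redundancy* as the largest mutual information of a common refinement, and we estimate its $\chi^2$ analogue. We know of no earlier bound on this quantity for LDP protocols that captures its dependence on $k$.

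**Short reports.** LDP reports can be compressed with little loss of accuracy [11]. The work [12] studies compression that retains the joint law of randomized-response bits, also using the Blackwell order. Our Corollary 2 is close to it in spirit. Our two theorems place no symmetry or product assumption on the refining channel.

**Geometric tools.** Our main lemma is modeled on Kashin's theorem [13], by which a cross-polytope and a random rotation of it have a small intersection. Versions exist for random sign matrices [14] and, with logarithmic losses, for subsets of bounded orthonormal systems [15]. We need a version for coordinate permutations and general polytopes, which we prove in full. The proof uses the entropy potential of multiplicative weights [16], applied to sparse approximation as in [17]. It treats large and small coordinates separately, in the manner of Kahn and Szemerédi [18].

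## III. Background and Preliminaries

The set of secrets $\mathcal X$ has size $k\ge2$. For $v\in\mathbb R^{\mathcal X}$, let $\bar v$ be the average of its entries and let $v^\circ=v-\bar v\mathbf 1$. Inner products and $\ell_p$ norms are unnormalized.

### A. Local Differential Privacy

A channel $C$ is a finite row-stochastic matrix with rows indexed by $\mathcal X$. We discard zero columns. An output includes everything the collector sees, in particular any hash seed. The channel is $\varepsilon$-LDP if $C_{x,y}\le e^\varepsilon C_{x',y}$ for all $x,x',y$. We assume $\varepsilon>0$.

For a permutation $\sigma$ of $\mathcal X$, the *relabeling* $C^\sigma$ is defined by $C^\sigma_{\sigma(x),y}=C_{x,y}$. We call $C$ *label-invariant* if every $C^\sigma$ equals $C$ up to the order of its columns.

### B. Quantitative Information Flow

For a prior $\pi$ and a gain function $G\ge0$ with finitely many actions, the posterior vulnerability is
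$$V_G(\pi,C)=\sum_y\max_w\sum_x\pi_xC_{x,y}G(w,x).$$
The channel $D$ *refines* $C$, written $C\sqsubseteq D$, if $D=CW$ for some channel $W$. Equivalently, $V_G(\pi,D)\le V_G(\pi,C)$ for all $\pi$ and $G$ [19].

**Definition 1.** For $\delta\ge0$, the channel $D$ is a *$\delta$-refinement* of $C$ if $V_G(\pi,D)\le(1+\delta)V_G(\pi,C)$ for all $\pi$ and all $G\ge0$.

The standard separation argument gives a matrix form of this condition.

**Lemma 1.** *If $D$ is a $\delta$-refinement of $C$, then $D\le(1+\delta)CW$ entrywise for some channel $W$.*

*Proof.* Otherwise a matrix $G$ strictly separates the compact convex set $\{(1+\delta)CW\}$ from the closed convex set $\{M:M\ge D\}$. The second set is closed upwards, so $G\ge0$ and
$$\langle G,D\rangle>(1+\delta)\max_W\langle G,CW\rangle.$$
Read $G$ as a gain function whose actions are the outputs of $D$. For uniform $\pi$, the left side is at most $kV_G(\pi,D)$ and the maximum equals $kV_G(\pi,C)$. This contradicts Definition 1. ∎

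## IV. Leakage and Utility Measures

Let $m_y$ be the average of the column $C_y$, and call $Z_y=C_y/m_y-\mathbf 1$ its *profile*. Then $\bar Z_y=0$, $\sum_ym_y=1$ and $\sum_ym_yZ_y=0$. The *$\chi^2$-information* of $C$ is
$$I(C)=\frac1k\sum_ym_y\|Z_y\|_2^2=\sum_y\frac{\|C_y^\circ\|_2^2}{km_y}.$$

**Connection to QIF.** Under the uniform prior, the posterior at $y$ is $(\mathbf 1+Z_y)/k$. If $C\sqsubseteq D$, then every profile of $D$ is a convex combination of profiles of $C$, and Jensen's inequality gives $I(D)\le I(C)$.

**Connection to estimation.** Suppose that $n$ users report independently through $C$, and let $\phi$ be the frequency vector of their secrets. An estimator $\hat\phi$ is *unbiased* if it has mean $\phi$ on every dataset. Define $\mathrm{Err}(C)$ as the infimum of $n\,\mathbb E\|\hat\phi-\phi\|_2^2$ over all $n$ and all unbiased estimators, with independent uniform secrets. A lower bound on this average is also one for the worst dataset. The following Cramér–Rao bound is standard, and we prove it in the appendix.

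**Lemma 2.** *Every channel satisfies*
$$\mathrm{Err}(C)\ge\Big(1-\frac1k\Big)\Big(\frac{k-1}{I(C)}-1\Big).$$
*Equality holds if $\sum_ym_yZ_y(x)Z_y(x')$ depends only on whether $x=x'$.*

If $C$ is $\varepsilon$-LDP, the entries of $\mathbf 1+Z_y$ have mean 1 and lie in some interval $[a,e^\varepsilon a]$. Their variance is at most $(1-a)(e^\varepsilon a-1)$. Maximizing over $a$ gives the second of the bounds
$$\|Z_y\|_\infty\le e^\varepsilon-1,\qquad I(C)\le\frac{(e^\varepsilon-1)^2}{4e^\varepsilon}.\tag{1}$$

## V. LDP Protocols and their Leakages

### A. Unary Encodings

Consider a bitwise channel that outputs 1 with probability $p$ on input 1, and with probability $q<p$ on input 0. Put $\ell=(1-p)/(1-q)$ and $u=p/q$. By the $2\times2$ criterion of [1], refining this channel amounts to shrinking the interval $[\ell,u]$.

SUE has the interval $[e^{-\varepsilon/2},e^{\varepsilon/2}]$, and OUE has $[(1+e^{-\varepsilon})/2,(1+e^\varepsilon)/2]$. Their intersection is $[(1+e^{-\varepsilon})/2,e^{\varepsilon/2}]$, and its one-hot lifting refines both protocols. The usual estimator [2] has total variance per user
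$$\frac{p(1-p)+(k-1)q(1-q)}{(p-q)^2}=\frac{k-1+\ell u}{(1-\ell)(u-1)}.$$
Passing from SUE to the intersection at most halves the denominator on the right. If $e^\varepsilon\le k$, it at most doubles the numerator. This gives the factor four quoted in the introduction.

### B. Linear Local Hashing

The channel matrix for local hashing in [1] uses all $g^k$ hash functions. We consider the textbook families with short seeds.

**Definition 2.** Let $\mathcal X=\mathbb F_2^d$, $k=2^d$ and $g=2^r$, with $1\le r<d$. Let $\mathscr H$ be a family of surjective linear maps $\mathcal X\to\mathbb F_2^r$ under which all pairs of distinct secrets have the same collision probability. The *linear local hashing* channel $A$ draws $h\in\mathscr H$ uniformly and outputs $(h,y)$. Here $y=h(x)$ with probability $e^\varepsilon/(e^\varepsilon+g-1)$, and otherwise $y$ is uniform among the other values.

**Example.** One may take all surjective linear maps. One may also take the first $r$ bits of $ax$, for nonzero $a\in\mathbb F_{2^d}$. A report then has $d+r$ bits.

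**Channel Matrix.** Put
$$L=\frac{ge^\varepsilon}{e^\varepsilon+g-1},\qquad s=\frac{L-1}{g-1}.$$
All columns have the same average, and their profiles are
$$Z_{h,y}(x)=s\big(g\,\mathbb 1[h(x)=y]-1\big)=s\sum_{c\in\mathbb F_2^r\setminus\{0\}}(-1)^{c\cdot y}(-1)^{c\cdot h(x)}.\tag{2}$$
For $f(x)=\sum_{c\in\mathbb F_2^d}\alpha_c(-1)^{c\cdot x}$, write $\|f\|_*=\sum_c|\alpha_c|$. Then $\|f\|_\infty\le\|f\|_*\le\|f\|_2$, and (2) gives $\|Z_{h,y}\|_*=L-1$.

**Leakage Analysis.** The Bayes capacity, which is the sum of the column maxima, equals $L$. Also
$$I(A)=\frac{(L-1)^2}{g-1}.$$
The average of $Z_{h,y}(x)Z_{h,y}(x')$ is $s^2(g\Pr[h(x)=h(x')]-1)$, so Lemma 2 holds with equality. When $e^\varepsilon=g-1$, the channel also attains the bound on $I$ in (1). It then has the least error of all $\varepsilon$-LDP channels.

Relabeling changes none of these quantities. It also preserves the trade-off function of each pair of secrets, because that function depends only on $\varepsilon$, $g$ and the collision probability.

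### C. Generalized Randomized Response

Given the report $(h,y)$, output a uniform element of $h^{-1}(y)$. This returns the true secret with probability $L/k$. Since collision probabilities are equal, all other secrets are equally likely. The resulting channel $R$ is therefore a GRR mechanism. It is label-invariant, so it refines every $A^\sigma$. It satisfies Lemma 2 with equality, and
$$I(R)=\frac{(L-1)^2}{k-1}.$$

## VI. Formal Analysis of Common Refinements

### A. Separation by Relabeling

A profile of a common refinement lies in the convex hulls of two sets of profiles. We show that relabeling one set makes the intersection small.

**Definition 3.** For $a>0$, an *$a$-dictionary* is a finite list $\mathcal V=(v_i)$ of vectors in $[-a,a]^{\mathcal X}$ with sum zero. Let $\mathcal F_\eta(\mathcal V)$ be the set of mixtures $\sum_iw_iv_i$ whose probability vector $w$ satisfies $a^2\,\mathrm{KL}(w\,\|\,\mathrm{uniform})\le\eta$.

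**Lemma 3 (Separation).** *There are absolute constants $\eta>0$ and $k_0$ with the following property. Let $k\ge k_0$, and let $\mathcal V,\mathcal V'$ be $a$-dictionaries. For all but a $1/k$ fraction of permutations $\sigma$, no vector $f$ satisfies*
$$\bar f=0,\qquad\|f\|_2=1,\qquad f\in\mathcal F_\eta(\mathcal V),\qquad f\circ\sigma\in\mathcal F_\eta(\mathcal V').$$

The proof is in the appendix. It shows that such an $f$ would have short descriptions at every precision under both labelings, and that a random permutation is unlikely to match two such descriptions. In the rest of this section, $\eta$ and $k_0$ are these constants.

**Corollary 1.** *There is an absolute constant $K_0\ge1$ such that, for all but a $1/k$ fraction of permutations $\sigma$ of $\mathbb F_2^d$, every $f$ with $\bar f=0$ satisfies*
$$\|f\|_2\le K_0\max\{\|f\|_*,\|f\circ\sigma\|_*\}.$$

*Proof.* For $k<k_0$, use $\|f\|_2\le\sqrt k\,\|f\|_*$. Otherwise fix an absolute constant $a>0$ with $2a^2\ln(1+\sqrt2/a)\le\eta$. Let $\mathcal V$ consist of the $2k$ vectors $x\mapsto\pm a(-1)^{c\cdot x}$.

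Suppose $\|f\|_2=1$ and $\|f\|_*\le a$. Give weight $|\alpha_c|/a$ to the vector with index $c$ and the sign of $\alpha_c$, and spread the remaining weight uniformly over $\mathcal V$. This mixture $w$ represents $f$. Since $\sum_c\alpha_c^2=1/k$, we have $\|w\|_2\le1/(a\sqrt k)+1/\sqrt{2k}$. By Jensen's inequality,
$$\mathrm{KL}(w\,\|\,\mathrm{uniform})\le\ln(2k\|w\|_2^2)\le2\ln(1+\sqrt2/a).$$
Hence $f\in\mathcal F_\eta(\mathcal V)$. The same argument applies to $f\circ\sigma$. By Lemma 3, no unit vector with mean zero has both norms at most $a$. ∎

### B. Comparing Two Labelings of Local Hashing

**Theorem 1.** *There is an absolute constant $K$ such that, for every $d\ge2$ and all but a $1/k$ fraction of permutations $\sigma$ of $\mathbb F_2^d$, the following hold simultaneously for all linear local hashing channels $A$.*

1. *For $0\le\delta\le1$, the supremum of $I(D)$ over common $\delta$-refinements $D$ of $A$ and $A^\sigma$ satisfies*
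$$\frac12\Big(\frac{(L-1)^2}k+\delta L\Big)\le\sup_DI(D)\le K\Big(\frac{(L-1)^2}k+\delta L\Big).$$
2. *Every common refinement $D$ has $\mathrm{Err}(D)\ge\frac{k}{Kg}\mathrm{Err}(A)$. The common refinement $R$ has $\mathrm{Err}(R)\le\frac{4k}g\mathrm{Err}(A)$.*

*Proof.* Take $\sigma$ as in Corollary 1, and put $K=8K_0^2$.

*Upper bound in (1).* By Lemma 1, there are matrices $M=(1+\delta)AW$ and $M'=(1+\delta)A^\sigma W'$ that dominate $D$ entrywise. Fix an output of $D$, and let $v,c,c'$ be the corresponding columns of $D,M,M'$. Put
$$m=\bar v,\qquad\xi=(\bar c-m)+(\bar c'-m).$$
Summed over the outputs, $m$ totals 1 and $\xi$ totals $2\delta$. Since $c$ is a nonnegative combination of columns of $A$,
$$\|c^\circ\|_*\le(L-1)(m+\xi),\qquad\|c\|_\infty\le L(m+\xi).$$
The same bounds hold for $c'\circ\sigma$. We now bound the contribution $\|v^\circ\|_2^2/(km)$ of this output to $I(D)$.

If $\xi\ge m$, the contribution is at most $\|v\|_\infty\le2L\xi$.

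If $\xi<m$, then $0\le c-v\le c$ gives $\|c-v\|_2^2\le k\xi\|c\|_\infty\le2kLm\xi$. Therefore
$$\|v^\circ\|_*\le\|c^\circ\|_*+\|c-v\|_2\le2(L-1)m+\sqrt{2kLm\xi}.$$
Using $c'$ gives the same bound for $\|v^\circ\circ\sigma\|_*$. By Corollary 1,
$$\frac{\|v^\circ\|_2^2}{km}\le K_0^2\Big(\frac{8(L-1)^2m}k+4L\xi\Big).$$
This bound covers both cases, and summing it over the outputs proves the claim.

*Lower bound in (1).* Put $q=\delta L/k$, which is at most $1/2$. Let $D$ run the identity channel $\mathrm{Id}$ with probability $q$ and run $R$ otherwise, announcing which one it ran. An adversary who treats the output of $R$ as the secret shows that $V_G(\pi,R)\ge(L/k)V_G(\pi,\mathrm{Id})$. Hence $V_G(\pi,D)\le(1+\delta)V_G(\pi,R)$, so $D$ is a common $\delta$-refinement. Its information is $q(k-1)+(1-q)I(R)$, which is at least the stated bound.

*Part (2).* Put $\kappa=\min\{1,Kg/k\}$. Part (1) and $I(D)\le I(A)$ give $I(D)\le\kappa I(A)$. Thus
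$$\frac{k-1}{I(D)}-1\ge\frac1\kappa\Big(\frac{k-1}{I(A)}-1\Big),\tag{3}$$
and Lemma 2 gives the bound for $D$. Finally, $I(A)\le g-1\le(k-1)/2$. The equality cases of Lemma 2 then give
$$\mathrm{Err}(R)/\mathrm{Err}(A)\le2I(A)/I(R)\le4k/g.\qquad∎$$

**Max-case refinement.** For $\delta=0$, the bound on $I(D)$ uses only that the profiles of $D$ lie in both convex hulls. This condition is the traditional max-case refinement [6], so that weaker order does not avoid the bound.

### C. An Explicit Relabeling

The channel that attains the term $\delta L$ in Theorem 1 sometimes reveals the secret, so it is not LDP. The next result gives explicit constants and also treats refining channels that must be $\varepsilon$-LDP.

**Proposition 1.** *Let $d$ be odd, identify $\mathcal X$ with $\mathbb F_{2^d}$, and let $\sigma(x)=x^3$. Let $A$ be a linear local hashing channel, and put $\beta=(L-1)^2\sqrt{2/k}$.*

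1. *Every common refinement $D$ of $A$ and $A^\sigma$ has $I(D)\le\beta$ and $\mathrm{Err}(D)\ge\frac{\sqrt{k/2}}{g-1}\mathrm{Err}(A)$.*
2. *For every $\delta\ge0$, every $\varepsilon$-LDP common $\delta$-refinement $D$ has $1+I(D)\le(1+\delta)\sqrt{e^\varepsilon(1+\beta)}$.*

The proof is in the appendix.

**Example.** Take $k=2^{17}$, $g=4$ and $\varepsilon=\ln3$. Both protocols have optimal error. Every protocol that refines both has more than 85 times that error.

**Example.** Let $e^\varepsilon=g-1$ and $g^4\le k$, so that $\beta\le1$. Suppose $D$ is $\varepsilon$-LDP and $\mathrm{Err}(D)\le2\,\mathrm{Err}(A)$. Lemma 2 gives $I(D)\ge I(A)/2$, and hence $1+I(D)\ge e^\varepsilon/8$. By part (2), some adversary gains at least $e^{\varepsilon/2}/12$ times as much from $D$ as from one of $A$ and $A^\sigma$.

### D. Arbitrary Protocols with Short Reports

The obstruction does not depend on linearity or on hashing.

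**Theorem 2.** *There is an absolute constant $K'$ with the following property. Let $C,C'$ be $\varepsilon$-LDP channels on $\mathcal X$, each with at most $N$ outputs. For all but a $1/k$ fraction of permutations $\sigma$, every common refinement $D$ of $C$ and $(C')^\sigma$ satisfies*
$$I(D)\le K'\,\frac{(e^\varepsilon-1)^2\ln(2N)}k.$$

*Proof.* Put $\Delta=e^\varepsilon-1$. For $k<k_0$, the bound $I(D)\le\Delta^2$ suffices. Otherwise put $a=\sqrt{\eta/\ln(2N)}$. By (1), the vectors $\pm aZ_y/\Delta$, taken over the profiles of $C$, form an $a$-dictionary $\mathcal V$. Define $\mathcal V'$ from $C'$ in the same way.

Relative entropy to the uniform distribution on at most $2N$ points is at most $\ln(2N)$. So $\mathcal F_\eta(\mathcal V)$ and $\mathcal F_\eta(\mathcal V')$ are the full convex hulls of the dictionaries, and both contain zero.

Take $\sigma$ as in Lemma 3, and let $Z$ be a profile of $D$. Then $aZ/\Delta\in\mathcal F_\eta(\mathcal V)$ and $a(Z\circ\sigma)/\Delta\in\mathcal F_\eta(\mathcal V')$. If $\|Z\|_2\ge\Delta/a$, shrinking towards zero shows that $Z/\|Z\|_2$ violates Lemma 3. Hence $\|Z\|_2^2<\Delta^2\ln(2N)/\eta$ for every profile of $D$. ∎

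**Corollary 2.** *Let $C$ be $\varepsilon$-LDP with $b$-bit reports, where $b\ge1$. If $D$ is label-invariant and $C\sqsubseteq D$, then $I(D)=O((e^\varepsilon-1)^2b/k)$.*

*Proof.* The channel $D$ refines every $C^\sigma$. Apply Theorem 2 with $C'=C$. ∎

All seven channel matrices in [1] are label-invariant. At a fixed budget, the six other than GRR have error $O(k)$ [2], [3], so their information is $\Omega(1)$ by Lemma 2. Consequently, at fixed budgets, none of the six refines a protocol with $o(k)$-bit reports once $k$ is large. In particular, the left side of $\mathrm{SUE}\sqsubseteq\mathrm{THE}$ or $\mathrm{OUE}\sqsubseteq\mathrm{THE}$ cannot be replaced by local hashing with a short seed, whichever hash family is used.

The next result, proved in the appendix, shows that Theorem 2 and Corollary 2 are tight within a factor $O(1+\varepsilon)$ on the stated range.

**Proposition 2.** *Let $g=\lceil e^\varepsilon\rceil+1$, and let $t$ be an integer with $\ln k\le t\le k/g$. There are an $\varepsilon$-LDP channel $C$ with $O((1+\varepsilon)t)$-bit reports and a label-invariant channel $D$ such that $C\sqsubseteq D$ and $I(D)\ge(e^\varepsilon-1)^2t/(32k)$.*

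## VII. Conclusion

For SUE and OUE, the lattice on two secrets resolves incomparability at a constant cost in variance. No such guarantee holds for accurate LDP protocols in general. Two typical labelings of linear local hashing have no common refinement whose error beats that of a GRR mechanism by more than a constant factor. A refinement statement about a deployed protocol must therefore specify its hash family and its encoding of the secrets.

## VIII. Perspectives for Future Research

**Explicit relabelings.** Proposition 1 gives a cost of order $\sqrt k/g$, while almost every permutation gives $k/g$. We do not know an explicit permutation with the larger cost.

**Large budgets.** A factor $1+\varepsilon$ remains between Theorem 2 and Proposition 2.

## References

[1] R. G. Gonze, N. Fernandes, H. H. Arcolezi, C. Palamidessi, N. Bielova, "Beyond epsilon: A principled QIF framework for local differential privacy," arXiv:2605.26465, 2026.

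[2] T. Wang, J. Blocki, N. Li, S. Jha, "Locally differentially private protocols for frequency estimation," USENIX Security, 2017.

[3] M. Ye, A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," IEEE Trans. Inf. Theory, 2018.

[4] M. Pan, "Strict optimality of frequency and distribution estimation under local differential privacy," arXiv:2603.11523, 2026.

[5] H.-Y. Park, S.-H. Nam, S.-H. Lee, "Exactly optimal and communication-efficient private estimation via block designs," IEEE J. Sel. Areas Inf. Theory, 2024.

[6] K. Chatzikokolakis, N. Fernandes, C. Palamidessi, "Comparing systems: Max-case refinement orders and application to differential privacy," CSF, 2019.

[7] S.-H. Nam, H.-Y. Park, S.-H. Lee, "Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives," arXiv:2605.02319, 2026.

[8] "Releasing one private state to decision-makers with unknown utilities," arXiv:2612.08562, 2026.

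[9] N. Bertschinger, J. Rauh, "The Blackwell relation defines no lattice," ISIT, 2014.

[10] A. Kolchinsky, "A novel approach to multivariate redundancy and synergy," arXiv:1908.08642, 2019.

[11] V. Feldman, K. Talwar, "Lossless compression of efficient private local randomizers," ICML, 2021.

[12] "What the collector learns from compressed randomized response," arXiv:2612.26805, 2026.

[13] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," Izv. Akad. Nauk SSSR Ser. Mat., 1977.

[14] G. Schechtman, "Special orthogonal splittings of $L_1^{2k}$," arXiv:math/0301275, 2003.

[15] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann, "Majorizing measures and proportional subsets of bounded orthonormal systems," arXiv:0801.3556, 2008.

[16] J. Kivinen, M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," Inf. Comput., 1997.

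[17] J. R. Lee, "Covering the large spectrum and generalized Riesz products," SIAM J. Discrete Math., 2017.

[18] J. Friedman, J. Kahn, E. Szemerédi, "On the second eigenvalue of random regular graphs," STOC, 1989.

[19] M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi, G. Smith, *The Science of Quantitative Information Flow*, Springer, 2020.

[20] B. Maurey, "Construction de suites symétriques," C. R. Acad. Sci. Paris, 1979.

[21] R. Gold, "Maximal recursive sequences with 3-valued recursive cross-correlation functions," IEEE Trans. Inf. Theory, 1968.

[22] D. Haussler, E. Welzl, "ε-nets and simplex range queries," Discrete Comput. Geom., 1987.

## Appendix

### A. Proof of Lemma 2

Let $X_i$ and $Y_i$ be the secret and report of user $i$. Put $u=\mathbf 1/k$ and $Z=\sum_iZ_{Y_i}$. Then $\mathbb EZ=0$ and $\mathbb E\|Z\|_2^2=nkI(C)$.

Conditioning on $X_i=x$ multiplies the joint law of the reports by $1+Z_{Y_i}(x)$. For an unbiased estimator, this gives
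$$\mathbb E[\hat\phi(x)Z_{Y_i}(x)]=\mathbb E[\hat\phi(x)\mid X_i=x]-\mathbb E\hat\phi(x)=\frac{1-1/k}n.$$
Summing over $i$ and $x$ yields $\mathbb E\langle\hat\phi-u,Z\rangle=k-1$. By Cauchy–Schwarz,
$$n\,\mathbb E\|\hat\phi-u\|_2^2\ge\frac{(k-1)^2}{kI(C)}.$$
By unbiasedness, the left side equals $n\,\mathbb E\|\hat\phi-\phi\|_2^2+1-1/k$. This proves the bound. If $I(C)=0$, no unbiased estimator exists and both sides of the lemma are infinite.

Under the equality hypothesis, $\sum_ym_yZ_yZ_y^{\mathsf T}$ equals $kI(C)/(k-1)$ times the projection onto $\mathbf 1^\perp$. The estimator $u+(k-1)Z/(nkI(C))$ is then unbiased and makes Cauchy–Schwarz an equality. ∎

### B. Short Descriptions at Every Precision

**Lemma 4.** *For every $a$-dictionary $\mathcal V$ there is a map $U:\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$ with $U(0)=0$ and the following property. For every $\eta>0$ and $f\in\mathcal F_\eta(\mathcal V)$, there are $b_0,b_1,\ldots\in\mathbb Z^{\mathcal X}$ such that*
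$$\|f-U(2^{-j}b_j)\|_\infty\le2^{-j}\quad\text{for all }j,\qquad\sum_{j\ge0}4^{-j}\|b_j\|_1\le4\eta.$$

*Proof.* Let $w^z$ be the probability vector with $w^z_i\propto\exp(\langle z,v_i\rangle/a^2)$, and set $U(z)=\sum_iw_i^zv_i$. Since the dictionary sums to zero, $U(0)=0$.

Let $w$ represent $f$ as in Definition 3, and put $\Psi(z)=a^2\,\mathrm{KL}(w\,\|\,w^z)$. Then $\Psi\ge0$ and $\Psi(0)\le\eta$. For a coordinate vector $e_x$, Hoeffding's lemma gives
$$\Psi(z+te_x)-\Psi(z)=-tf(x)+a^2\ln\sum_iw_i^ze^{tv_i(x)/a^2}\le-t\big(f(x)-U(z)(x)\big)+\frac{t^2}2.$$

Start at $z=0$ and run phases $j=0,1,\ldots$. In phase $j$, while some $x$ has $|f(x)-U(z)(x)|>2^{-j}$, add $\pm2^{-j}e_x$ to $z$, using the sign of this difference. Each step lowers $\Psi$ by at least $4^{-j}/2$. So every phase ends, and the numbers $\nu_j$ of steps satisfy $\sum_j4^{-j}\nu_j\le2\eta$.

After phase $j$ we have $z=2^{-j}b_j$, where $b_j$ is integral and $\|b_j\|_1\le\sum_{i\le j}2^{j-i}\nu_i$. Therefore
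$$\sum_j4^{-j}\|b_j\|_1\le2\sum_i4^{-i}\nu_i\le4\eta.\qquad∎$$

### C. Proof of Lemma 3

**Constants.** Put $\gamma=2^{-18}$ and $B=6/\gamma$. Choose $\eta\le2^{-31}$ so small that $\tau=1600\eta$ satisfies
$$2\tau\big(3+\ln(1/\tau)\big)\le\frac1{256B^4}.$$
Let $J$ be the largest integer with $2^J\le\gamma\sqrt k$, so that $3\cdot2^{-J}<B/\sqrt k$. Choose $k_0$ such that $J\ge15$ and $e^{-k/(256B^4)}\le1/(2k)$ for all $k\ge k_0$.

We count integer vectors using
$$\sum_{b\in\mathbb Z^{\mathcal X}}z^{\|b\|_1}=\Big(\frac{1+z}{1-z}\Big)^k\le e^{3zk}\qquad(0<z\le1/3).\tag{4}$$
Let $U,U'$ be the maps of Lemma 4 for $\mathcal V,\mathcal V'$, and let $\sigma$ be uniformly random. We define two events that do not depend on $f$.

**First event: large coordinates.** Fix $j$ with $15\le j\le J$, and put $p_j=2^j/\sqrt k\le\gamma$. For $b\in\mathbb Z^{\mathcal X}$, let
$$S_j(b)=\{x:|U(2^{-j}b)(x)|>2\cdot2^{-j}\}$$
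if this set has at most $4^j$ elements, and let $S_j(b)=\emptyset$ otherwise. Define $S'_j(b')$ from $U'$ in the same way. Put
$$\Gamma_j(b,b')=|S_j(b)\cap\sigma(S_j'(b'))|.$$

A fixed set of $i$ points is mapped into a set $S$ with probability at most $(|S|/k)^i$. Hence, for $t\ge1$,
$$\mathbb E\,t^{|S\cap\sigma(S')|}\le\sum_i\binom{|S'|}i\Big(\frac{(t-1)|S|}k\Big)^i\le e^{t|S||S'|/k}.$$
Apply this with $t=1/p_j$, and apply (4) with $z=p_j^3$. Since $kp_j^2=4^j$,
$$\mathbb E\sum_{b,b'}p_j^{\,3\|b\|_1+3\|b'\|_1-\Gamma_j(b,b')}\le\exp(7\cdot4^jp_j).$$
Markov's inequality and $p_j\le1/e$ now show that, except with probability $p_j^{2^j}$,
$$\Gamma_j(b,b')\le3\|b\|_1+3\|b'\|_1+7\cdot4^jp_j+2^j\quad\text{for all }b,b'.\tag{5}$$
We have $p_j^{2^j}\le p_j^2\,2^{2-2^j}=4^{j+1}2^{-2^j}/k$. Summing over $j\ge15$ shows that (5) holds for all $15\le j\le J$, except with probability $1/(2k)$.

**Second event: small coordinates.** Let $\psi$ clip each coordinate to $[-B/\sqrt k,B/\sqrt k]$. Choose the integer $l$ with $10\sqrt k\le2^l<20\sqrt k$, and put
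$$Q=\{\psi(U(2^{-l}b)):b\in\mathbb Z^{\mathcal X},\ \|b\|_1\le\tau k\}.$$
Define $Q'$ from $U'$ in the same way. By (4), each set has at most $\tau^{-\tau k}e^{3\tau k}$ elements. Hence $|Q||Q'|\le e^{k/(256B^4)}$.

Fix $q\in Q$ and $q'\in Q'$. The variable $\langle q\circ\sigma,q'\rangle$ has mean $k\bar q\bar q'$, and a transposition changes it by at most $4B^2/k$. Reveal $\sigma$ one value at a time, as in [20]. The conditional laws for two choices of the next value can be coupled by a transposition, so the martingale increments are at most $4B^2/k$ in absolute value.

By Azuma's inequality, the variable exceeds its mean by $1/2$ or more with probability at most $e^{-k/(128B^4)}$. A union bound shows that, except with probability $1/(2k)$,
$$\langle q\circ\sigma,q'\rangle<k\bar q\bar q'+\tfrac12\quad\text{for all }q\in Q,\ q'\in Q'.\tag{6}$$

**The two events exclude $f$.** Fix $\sigma$ satisfying (5) and (6), and suppose that $f$ has the four properties in the lemma. Let $(b_j)$ and $(b_j')$ be the descriptions of $f$ and $f\circ\sigma$ from Lemma 4. Since $4\eta<4^{-14}$, we have $b_{14}=0$, and so $\|f\|_\infty\le2^{-14}$.

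For $15\le j\le J$,
$$\{|f|>3\cdot2^{-j}\}\subseteq\{|U(2^{-j}b_j)|>2\cdot2^{-j}\}\subseteq\{|f|>2^{-j}\}.$$
The last set has at most $4^j$ elements, so the middle set is $S_j(b_j)$. The same reasoning applies to $f\circ\sigma$. Thus at most $\Gamma_j(b_j,b_j')$ coordinates satisfy $|f(x)|>3\cdot2^{-j}$.

Assign each $x$ with $|f(x)|>3\cdot2^{-J}$ to the least $j$ such that $|f(x)|>3\cdot2^{-j}$. Then $15\le j\le J$ and $|f(x)|\le6\cdot2^{-j}$. Clipping affects only these coordinates, so (5) and Lemma 4 give
$$\|f-\psi(f)\|_2^2\le36\sum_{j=15}^J4^{-j}\Gamma_j(b_j,b_j')\le36\,(24\eta+14\gamma+2^{-14})<\frac1{100}.$$

Next, $\|b_l\|_1$ and $\|b_l'\|_1$ are at most $4\eta\,4^l\le\tau k$. So $q=\psi(U(2^{-l}b_l))$ lies in $Q$, and $q'=\psi(U'(2^{-l}b_l'))$ lies in $Q'$. Clipping is a contraction and $\sqrt k\,2^{-l}\le1/10$, so
$$\|q-f\|_2\le\tfrac15,\qquad\|q'-f\circ\sigma\|_2\le\tfrac15.$$
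It follows that $\langle q\circ\sigma,q'\rangle\ge1-\frac25-\frac1{25}=\frac{14}{25}$. Since $\bar f=0$, we also have $|\bar q|,|\bar q'|\le1/(5\sqrt k)$, and hence $k\bar q\bar q'\le\frac1{25}$. These two bounds contradict (6). ∎

### D. Proof of Proposition 1

For odd $d$, cubing permutes $\mathbb F_{2^d}$. Gold's theorem [21] states that, for $a\ne0$ and every $b$,
$$\sum_x(-1)^{\mathrm{Tr}(ax^3+bx)}\in\{0,\pm\sqrt{2k}\}.$$
The nontrivial characters of $\mathcal X$ are $x\mapsto(-1)^{\mathrm{Tr}(ax)}$ with $a\neq0$. By (2), a profile of $A$ and a profile of $A^\sigma$ therefore have inner product at most $(L-1)^2\sqrt{2k}=k\beta$. So if $c$ and $c'$ are nonnegative combinations of columns of $A$ and of $A^\sigma$, respectively, then
$$\langle c,c'\rangle/k\le(1+\beta)\,\bar c\,\bar c'.\tag{7}$$
We also use the identity $1+I(D)=\sum_v\|v\|_2^2/(k\bar v)$, where $v$ ranges over the columns of $D$.

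For part (1), take $c=c'=v$ in (7) and sum to obtain $I(D)\le\beta$. The error bound follows from (3) with $\kappa=\min\{1,(g-1)\sqrt{2/k}\}$.

For part (2), let $c,c'\ge v$ be the columns supplied by Lemma 1. By (7), $\|v\|_2^2/k\le(1+\beta)\bar c\bar c'$. Since $D$ is $\varepsilon$-LDP, also $\|v\|_2^2/k\le e^\varepsilon\bar v^2$. The geometric mean of these bounds gives
$$\frac{\|v\|_2^2}{k\bar v}\le\sqrt{e^\varepsilon(1+\beta)\,\bar c\,\bar c'}.$$
Both $\bar c$ and $\bar c'$ sum to $1+\delta$ over the outputs, so Cauchy–Schwarz completes the proof. ∎

### E. Proof of Proposition 2

We use the net theorem of Haussler and Welzl [22] in the following form. For a finite set $P\subset\mathbb R^k$ and $0<\alpha\le1/2$, some subset of $O((k/\alpha)\ln(k/\alpha))$ points of $P$ meets every closed half-space containing at least an $\alpha$ fraction of $P$. Points may be counted with multiplicity.

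For each function $h:\mathcal X\to[g]$, put $v_h(x)=g\,\mathbb 1[h(x)=1]-1$. Apply the theorem to these vectors with $\alpha=g^{-t-1}$, and let $\mathcal N$ be the resulting set of functions. Since $t\ge\ln k$, we have $\ln|\mathcal N|=O((1+\varepsilon)t)$.

Let $T\subseteq\mathcal X$ have size $t$, and let $\theta\in\mathbb R^{\mathcal X}$. A uniform $h$ equals 1 throughout $T$ with probability $g^{-t}$. Independently of this, $\sum_{x\notin T}\theta(x)v_h(x)\ge0$ with probability at least $1/g$. Indeed, the corresponding sums for the $g$ buckets have the same law and add up to zero.

Hence the half-space $\{v:\langle\theta,v\rangle\ge(g-1)\langle\theta,\mathbf 1_T\rangle\}$ contains some $v_h$ with $h\in\mathcal N$. Since $\theta$ was arbitrary, $(g-1)\mathbf 1_T$ lies in the convex hull of $\{v_h:h\in\mathcal N\}$.

Define $L$ and $s$ by the formulas of Section V-B. Let $D$ have one column $\rho\,(\mathbf 1+(L-1)\mathbf 1_T)$ for each set $T$ of size $t$, where the constant $\rho$ normalizes the rows. This channel is label-invariant. By the previous paragraph, there are coefficients $a_{h,T}\ge0$ with
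$$D_T=\sum_{h\in\mathcal N}a_{h,T}(\mathbf 1+sv_h).$$
Put $a_h=\sum_Ta_{h,T}$, and let $C$ have the columns $a_h(\mathbf 1+sv_h)$ for those $h$ with $a_h>0$. Its rows sum to 1 because those of $D$ do. It is $\varepsilon$-LDP because $L/(1-s)=e^\varepsilon$. The channel $W_{h,T}=a_{h,T}/a_h$ satisfies $CW=D$.

Finally, $t\le k/g$, $L\le g$ and $L-1\ge(e^\varepsilon-1)/2$ give
$$I(D)=\frac{(L-1)^2\,(t/k)(1-t/k)}{(1+(L-1)t/k)^2}\ge\frac{(L-1)^2t}{8k}\ge\frac{(e^\varepsilon-1)^2t}{32k}.\qquad∎$$
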